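# The Exact Approximability of Computational Arbitrage

Claude

*Autonomous unpublished manuscript*

## Abstract

A computational arbitrageur divides an inference budget among several AI models so that at least one of them solves a query. Okati, Olmedo, and Hardt (2026) showed that this problem is NP-hard in general and tractable when every model's log-failure reduction is concave in spending. We determine what can be achieved between these two cases. To every class $\mathcal A$ of cost–performance curves we attach a number $\rho(\mathcal A)\in[1-1/e,1]$, defined by a one-dimensional inequality, and we give a deterministic polynomial-time algorithm with approximation ratio $\rho(\mathcal A)-\varepsilon$. If the class is closed under restriction to a range of spending, every ratio above $\rho(\mathcal A)$ is NP-hard to achieve. It follows that such a class has an approximation scheme exactly when it satisfies the concavity condition, unless P = NP. We also find the threshold in closed form when returns diminish only up to a constant factor. For repeated sampling with whole attempts and query-dependent prices, the threshold stays below $0.78$ however small the success probability of one attempt is.

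## 1 Introduction

An intermediary who buys inference from several providers can often reach a target solve rate more cheaply than any single provider. This practice is called *computational arbitrage* (Olmedo et al., 2026). Its basic algorithmic problem is to split a per-query budget among the available models.

Okati, Olmedo, and Hardt (2026) prove that finding the best split is NP-hard. Their main theorem shows that the problem becomes a concave program under a diminishing-returns condition on the log-failure reduction of each model. Several ordinary features of inference violate this condition. A reasoning model may produce nothing until it has enough tokens, and half of an attempt is usually worthless. For such curves, the general guarantee available is the ratio $1-1/e$ from submodular maximization (Alon et al., 2012; Soma et al., 2014; Feldman and Karbasi, 2020), which ignores how mild the violation is. Tight ratios above $1-1/e$ are known for coverage problems in which each model is either bought or not, all prices are equal, and all nonzero success probabilities coincide (Barman et al., 2021).

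In this work, we remove the diminishing-returns condition and identify the best possible guarantee as a function of the curves that the market may contain. Our contributions are as follows:

- **The approximation threshold.** For every class of curves, we give an algorithm with ratio $\rho(\mathcal A)-\varepsilon$, and for every closed class we prove matching NP-hardness (Theorem 1). Curves may differ across models and queries, and they may have jumps.
- **The role of diminishing returns.** We show that $\rho(\mathcal A)=1$ precisely under the condition of Okati et al. (Theorem 2). When the condition holds up to a factor $\gamma$, we compute the threshold for every $\gamma$ (Theorem 3).
- **Repeated sampling.** We obtain the threshold for whole attempts with query-dependent prices. As the success probability of an attempt tends to zero, it tends to about $0.778$ (Theorem 4).

## 2 The optimal approximation ratio

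A *curve* is a non-decreasing, right-continuous function $u:\mathbb R_{\ge0}\to[0,1]$ with $u(0)=0$. Its *log-failure reduction* is $\alpha=-\log(1-u)$. A *market* consists of $N$ models, a finite set $\mathcal X$ of queries with probabilities $w_x$, a budget $C$, and a curve $u_i(x;\cdot)$ for each model and query. As in Okati et al., outcomes are independent given the query, and the arbitrageur solves

$$
\max_{\mathbf c\ge 0}\quad U(\mathbf c)=\sum_x w_x\Big[1-\prod_{i=1}^N\big(1-u_i(x;c_i)\big)\Big]
\qquad\text{s.t.}\quad \sum_i c_i\le C. \tag{1}
$$

We write OPT for the optimal value and $\bar u_i(c)=\sum_xw_xu_i(x;c)$ for the solve rate of model $i$ alone. An algorithm may evaluate the curves, and it may ask for the smallest budget at which $\bar u_i$ reaches a given level. Both queries are easy to answer for explicit step curves and piecewise linear curves. Running time counts these queries and real arithmetic operations, including $\exp$ and $\log$.

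The tractability theorem of Okati et al. rests on the following condition.

**Assumption 1.** Every log-failure reduction is finite and concave.

We will not impose it. Instead, we examine how a curve behaves on each range of spending. For $0\le a<b$ with $u(a)<1$, the *window* of $u$ on $[a,b]$ is the curve

$$
u^{[a,b]}(s)=\frac{u\big(a+(b-a)\min\{s,1\}\big)-u(a)}{1-u(a)} .
$$

It describes a model that has already failed with $a$ dollars and is capped at $b$ dollars, with $b-a$ as the unit of money. A class of curves is *closed* if it contains the zero curve and all windows of its members. The class of all curves is closed, and so is the class defined by Assumption 1.

For $r\in[0,1)$, let

$$g_r(t)=-\log(1-rt).$$

This is the log-failure reduction of a success probability $t$ after it has been discounted by $r$.

**Definition 1.** A number $r\in[0,1)$ is *admissible* for a class $\mathcal A$ if, for all finite lists $v_1,\dots,v_J$ of windows of curves in $\mathcal A$ and all weights $\omega_j\ge0$,

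$$
\sup_{0<s\le1}\ \frac1s\sum_j\omega_jv_j(s)\ \ge\ \sum_j\omega_j\,g_r\big(v_j(1)\big). \tag{2}
$$

The *threshold* $\rho(\mathcal A)$ is the supremum of the admissible numbers.

The left side of (2) is the best solve rate per dollar available from one purchase size, shared by all queries. The right side is continuous and non-decreasing in $r$, so every $r\le\rho(\mathcal A)$ with $r<1$ is admissible. Taking $s=1$ shows that $\rho(\mathcal A)\ge1-1/e$.

Our main result is that this inequality determines the complexity of (1). All proofs are in Appendix B.

**Theorem 1.** *Let $\mathcal A$ be a class of curves.*

*(a) There is a deterministic algorithm that, given $\varepsilon>0$ and a market with curves in $\mathcal A$, returns a feasible allocation with $U(\mathbf c)\ge(\rho(\mathcal A)-\varepsilon)\,\mathrm{OPT}$. For fixed $\mathcal A$, its running time is polynomial in $N$, $|\mathcal X|$ and $1/\varepsilon$.*

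*(b) If $\mathcal A$ is closed and $\rho(\mathcal A)<r<1$, then approximating OPT within ratio $r$ is NP-hard, even for markets built from a fixed finite list of curves in $\mathcal A$.*

The algorithm replaces each budget $c_i$ by a lottery $\mu_i$ over budgets and maximizes a concave function of the lotteries. Sampling from these lotteries would in general lose too much. For example, under Assumption 1 a lottery should be replaced by its mean, whereas for a single step it should be kept. The central part of the proof, Lemma 1, shows that inequality (2) always supplies a suitable replacement with at most two outcomes.

---

**Algorithm 1: Arbitrage with arbitrary curves**

*Parameters:* $r\in(0,1)$, an integer $k\ge0$, and $\eta>0$ with $1/\eta$ an integer.

For each model $i$, let $G_i$ consist of the smallest budgets at which $\bar u_i$ reaches $j\eta\,\bar u_i(C)$, for $j=0,\dots,1/\eta$. For every set $P$ of $\min\{k,N\}$ models and every choice of budgets $c_i\in G_i$ for $i\in P$ with total at most $C$, do the following. Return the best allocation found.

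1. **Condition.** Set $w'_x=w_x\prod_{i\in P}(1-u_i(x;c_i))$ and $U_P=1-\sum_xw'_x$. For $i\notin P$, let $G_i'$ be the set of $c\in G_i$ with $\sum_xw'_xu_i(x;c)\le U_P/k$. If $k=0$, let $G_i'=G_i$.

2. **Relax.** Over lotteries $\mu_i$ on $G_i'$, $i\notin P$, whose means sum to at most $C-\sum_{i\in P}c_i$, maximize the concave function
$$R(\mu)=\sum_xw'_x\big(1-e^{-z_x(\mu)}\big),\qquad z_x(\mu)=\sum_{i\notin P}\mathbb E_{c\sim\mu_i}\,g_r\big(u_i(x;c)\big).$$

3. **Replace.** Set $F_{ix}=\exp(-\mathbb E_{\mu_i}g_r(u_i(x;c)))$ and $\Phi=\sum_xw'_x\prod_{i\notin P}F_{ix}$. For each $i\notin P$ in turn, reset $F_{ix}$ to $\mathbb E_{\sigma_i}[1-u_i(x;c)]$ for all $x$. Here $\sigma_i$ is a lottery on $G'_i$ with at most two outcomes, chosen to minimize $\Phi$ subject to having mean at most that of $\mu_i$.

4. **Round.** While two of the $\sigma_i$ are non-degenerate, shift expected budget between them until one becomes degenerate, in the direction that gives the smaller $\Phi$. Finally, give each model $i\notin P$ the mean of $\sigma_i$.

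---

We note three consequences of the construction.

**The class need not be known.** Every run of Algorithm 1 returns a feasible allocation. We can therefore try all multiples $r<1$ of $1/\lceil 2/\varepsilon\rceil$, with $k=\lceil1/(1-r)\rceil$, and keep the best result. This takes time $(N/\varepsilon)^{O(1/\varepsilon)}|\mathcal X|^{O(1)}$ and attains ratio $\rho(\mathcal M)-\varepsilon$, where $\mathcal M$ is the set of curves in the given market.

**A common shadow price persists.** At an optimum of Step 2 there is a single $\lambda\ge0$ such that every budget in the support of $\mu_i$ maximizes
$$\sum_xw'_xe^{-z_x(\mu)}g_r(u_i(x;c))-\lambda c$$
over $G_i'$. This is the counterpart of the equal-marginal-utility rule of Okati et al. for curves that have no derivatives.

**Two easy classes can form a hard one.** The same $s$ must serve all queries in (2). If some queries reward spreading the budget and others reward concentrating it, the threshold can be far lower than for either type alone (Example 1 in Appendix A).

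## 3 The role of diminishing returns

We first identify the classes whose threshold is one.

**Theorem 2.** *We have $\rho(\mathcal A)=1$ if and only if all curves in $\mathcal A$ satisfy Assumption 1. Hence a closed class has a fully polynomial-time approximation scheme if it satisfies Assumption 1, and otherwise has no polynomial-time approximation scheme unless P = NP.*

Under Assumption 1, this gives a polynomial running-time bound and needs no differentiability. We next measure how quickly the guarantee deteriorates when the assumption fails.

**Assumption 2 ($\gamma$-diminishing returns).** Every log-failure reduction is finite, and for all $0\le a<b$ and $s\in[0,1]$,
$$\alpha\big(a+s(b-a)\big)-\alpha(a)\ \ge\ \gamma s\,\big(\alpha(b)-\alpha(a)\big).$$

For $\gamma=1$ this is Assumption 1. It holds, for instance, if $\alpha$ is continuously differentiable and $\alpha'(c)\ge\gamma\alpha'(c')$ whenever $c\le c'$. Let $h(t)=(1-e^{-t})/t$, which decreases from $1$ to $0$ on $(0,\infty)$.

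**Theorem 3.** *The following classes are closed and have the stated thresholds.*

*(a) For $p\in(0,1]$, the curves bounded by $p$ have threshold $h(p)$.*

*(b) For $\gamma\in(0,1)$, the curves satisfying Assumption 2 have threshold $h(1-e^{-A})$, where $A>0$ solves $h(A)=\gamma$.*

Part (a) extends the ratio of Barman et al. (2021) to unequal prices, unequal success probabilities and arbitrary curve shapes.

For part (b), existing methods give the ratio $\max\{\gamma,1-1/e\}$. The term $\gamma$ comes from applying the theorem of Okati et al. to the concave envelopes of the log-failure reductions. Since $1-e^{-A}<\min\{A,1\}$, the true threshold is strictly larger for every $\gamma\in(0,1)$:

| $\gamma$ | $0.25$ | $0.5$ | $1-1/e$ | $0.75$ | $0.9$ |
|---|---|---|---|---|---|
| $\max\{\gamma,1-1/e\}$ | 0.632 | 0.632 | 0.632 | 0.750 | 0.900 |
| Threshold | 0.637 | 0.689 | 0.741 | 0.804 | 0.909 |

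**Returns must diminish on the logarithmic scale.** The curves for which $u$ itself is concave form a closed class. This class contains $u(c)=\min\{c,1\}$, which violates (2) for every $r>1-1/e$. Concavity of the success probability therefore gives no advantage in the worst case.

## 4 Repeated sampling

Suppose that an attempt of model $i$ on query $x$ costs $q_i(x)>0$, that it succeeds with probability $p_i(x)$, and that only complete attempts count. Then
$$u_i(x;c)=1-\big(1-p_i(x)\big)^{\lfloor c/q_i(x)\rfloor}.$$
For $p\in(0,1)$, let $\mathcal R_p$ be the class of these curves with $0\le p_i(x)\le p$. Okati et al. prove that exact optimization with whole attempts is NP-hard. To state the approximation threshold, define

$$D_r(A)=r(1-e^{-A})+(1-r)A-g_r(1-e^{-A}),$$
$$r^*=\sup\{r<1: D_r(A)\ge0\ \text{ for all }A\ge0\}.$$

Example 1 shows that $r^*<0.78$, and numerically $r^*\approx0.778$.

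**Theorem 4.** *Although $\mathcal R_p$ is not closed, both parts of Theorem 1 hold for it. Moreover, $\rho(\mathcal R_p)\le r^*$ for every $p$, and $\rho(\mathcal R_p)\to r^*$ as $p\to0$.*

**Query-dependent prices cause a lasting gap.** If $q_i(x)$ does not depend on $x$, each attempt can be treated as a separate model bounded by $p$. Theorem 3(a) then gives a ratio that tends to $1$ as $p\to0$, in time polynomial in the number of affordable attempts. Theorem 4 shows that this fails once the price of an attempt varies with the query, as it does under per-token billing.

## 5 Further related work

**Budget allocation.** With integer budgets, problem (1) is the source-side influence model of Alon et al. (2012). They and Soma et al. (2014) obtain the ratio $1-1/e$. Feldman and Karbasi (2020) obtain it, up to small errors, for smooth monotone continuous submodular functions. Yoshida (2016) improves on it using curvature when capacities and degrees are bounded. General methods for $\gamma$-weakly DR-submodular functions give $1-e^{-\gamma}$ (Zhang et al., 2024). Dividing effort among detection curves is also a classical topic in search theory (Stone, 1975).

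**Concave coverage.** The closest tight results are those of Dudycz et al. (2020) and Barman et al. (2021); Fahrbach et al. (2026) give faster algorithms. In that setting, an element earns a fixed concave function of the number of selected sets that contain it, and the threshold is the Poisson concavity ratio of that function. In our setting the algorithm also chooses how much of each model to buy. This choice is the source of the supremum in (2).

**Techniques.** Step 1 is partial enumeration (Khuller et al., 1999; Sviridenko, 2004), and Step 4 is pipage rounding (Ageev and Sviridenko, 2004). Concave objectives of the form $1-e^{-z}$ for coverage appear in Dughmi et al. (2011). Our reduction uses the partition systems of Feige (1998), with an analysis that allows arbitrary real budgets. The new ingredients are condition (2), the discounted relaxation in Step 2, and Lemma 1.

## 6 Conclusion

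For every closed class of cost–performance curves, one inequality determines how well a polynomial-time arbitrageur can allocate a budget. The diminishing-returns condition is exactly the case in which no loss is necessary. Our results concern the allocated budget in (1). The corresponding threshold for expected spending with early stopping remains open, as does the threshold for general classes that are not closed.

## A Additional examples

**Example 1 (Spreading conflicts with concentrating).** Fix $A>0$ and $p\in(0,1)$, and put $t=1-e^{-A}$. Let $v_1$ satisfy $v_1(1)=t$ and $v_1(s)\le As$. Let $v_2$ vanish on $[0,1)$ and have $v_2(1)=p$. Use the weights $\omega_1=1$ and $\omega_2=(A-t)/p$.

The quotient on the left of (2) is at most $A$ for $s<1$ and equals $A$ at $s=1$. Since $g_r(p)\ge rp$, the right side is at least
$$g_r(t)+r(A-t)=A-D_r(A).$$
So (2) fails whenever $D_r(A)<0$. In particular it fails at $r=0.78$, because $D_{0.78}(2)\approx1.1144-1.1222<0$.

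We may take $v_1(s)=1-e^{-A\min\{s,1\}}$, which satisfies Assumption 1, and $v_2(s)=p\,\mathbf 1\{s\ge1\}$, which is bounded by $p$. These two classes have thresholds $1$ and $h(p)$, and $h(p)\to1$ as $p\to0$. Their union has threshold below $0.78$ for every $p$.

## B Proofs

### B.1 Replacing a lottery

**Lemma 1.** *Let $r$ be admissible for $\mathcal A$. For $x\in\mathcal X$, let $u_x\in\mathcal A$ and $W_x\ge0$. Let $\mu$ be a finitely supported distribution on $[0,B]$ with mean $m$. Then for every $\lambda\ge0$,*

$$
\min_{0\le c\le B}\Big\{\sum_xW_x\big(1-u_x(c)\big)+\lambda c\Big\}
\le\sum_xW_x\exp\big(-\mathbb E_{b\sim\mu}\,g_r(u_x(b))\big)+\lambda m. \tag{3}
$$

*Proof.* We interpolate between the two sides of (3) and show that the interpolation is minimized at the end corresponding to the left side.

Write $f_x=1-u_x$ and $\psi_x=g_r\circ u_x$, so that $f_x\le e^{-\psi_x}$. Let $\mu$ have atoms $b_1>\dots>b_n$, and put $\bar t=1-\mu(\{b_n\})<1$. Let $Q$ be the non-increasing, left-continuous quantile function of $\mu$. Thus $Q(0)=b_1$, and $Q$ takes the values $b_1,b_2,\dots$ on consecutive intervals of lengths $\mu(\{b_1\}),\mu(\{b_2\}),\dots$. On the compact set
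$$\Omega=\{(c,t):0\le t\le\bar t,\ 0\le c\le Q(t)\},$$
define

$$
H(c,t)=\sum_xW_x\,f_x(c)^{1-t}\,e^{-\int_0^t\psi_x(Q(\tau))\,d\tau}
+\lambda\Big((1-t)c+\int_0^tQ(\tau)\,d\tau\Big).
$$

Each $f_x$ is non-increasing and right-continuous, hence lower semicontinuous. As $\bar t<1$, the function $H$ is lower semicontinuous too. The value $H(c,0)$ is the expression minimized in (3). The value $H(b_n,\bar t)$ is at most the right side of (3), because $f_x(b_n)\le e^{-\psi_x(b_n)}$.

Fix $\delta>0$, and let $(c,t)$ minimize $H(c,t)+\delta t$ over $\Omega$. It suffices to show that $t=0$. In that case $H(c,0)\le H(b_n,\bar t)+\delta$, and we let $\delta\to0$.

Suppose that $t>0$, and put $b=Q(t)\ge c$. A query with $f_x(c)=0$ contributes nothing to $H$ at any budget $c'\ge c$, so we omit such queries. Let $\omega_x$ be the $x$-th summand of $H(c,t)$. Decreasing $t$ keeps the point in $\Omega$, so the left derivative

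$$
\partial_t^-H(c,t)=\lambda(b-c)-\sum_x\omega_x\big(\psi_x(b)+\log f_x(c)\big) \tag{4}
$$

is at most $-\delta$. We obtain a contradiction by showing that it is nonnegative. If $b=c$, this follows from $f_x\le e^{-\psi_x}$.

If $b>c$, let $v_x=u_x^{[c,b]}$. For $s\in(0,1]$ we have $f_x(c+s(b-c))=f_x(c)(1-v_x(s))$. Comparing $(c,t)$ with the point $(c+s(b-c),t)\in\Omega$ gives

$$
\lambda(1-t)s(b-c)\ \ge\ \sum_x\omega_x\big(1-(1-v_x(s))^{1-t}\big)\ \ge\ (1-t)\sum_x\omega_xv_x(s),
$$

where the second step is Bernoulli's inequality. Divide by $(1-t)s$, take the supremum over $s$, and apply (2). This yields
$$\lambda(b-c)\ge\sum_x\omega_x\,g_r(v_x(1)).$$
Finally,
$$f_x(c)\big(1-rv_x(1)\big)=(1-r)f_x(c)+rf_x(b)\le1-r+rf_x(b)=e^{-\psi_x(b)},$$
so $g_r(v_x(1))\ge\psi_x(b)+\log f_x(c)$. Hence (4) is nonnegative. ∎

### B.2 Proof of Theorem 1(a)

Write $\rho=\rho(\mathcal A)$, and assume $\varepsilon<1$. If $\rho<1$, take $r=\rho$ and $k=\lceil1/(1-r)\rceil$. If $\rho=1$, take $r=1-\varepsilon/2$ and $k=0$. In the latter case Assumption 1 holds by Appendix B.4, whose argument does not use Theorem 1. In both cases $r$ is admissible. Let $1/\eta=\lceil2(2N+1)/\varepsilon\rceil$.

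**The grid.** For $c\in[0,C]$, let $c^-$ be the largest point of $G_i$ that is at most $c$. By the definition of $G_i$ and right-continuity,

$$
\bar u_i(c)-\bar u_i(c^-)\le\eta\,\bar u_i(C)\le\eta\,\mathrm{OPT}. \tag{5}
$$

Rounding down one coordinate at a time shows that the best feasible grid allocation $\mathbf c^\circ$ has $U(\mathbf c^\circ)\ge(1-N\eta)\mathrm{OPT}$. If $N\le k$, the enumeration finds $\mathbf c^\circ$. We may therefore assume $N>k$.

**Step 1.** Order the models greedily by the gain from adding them with their budgets $c_i^\circ$. Consider the iteration in which $P$ consists of the first $k$ models, with these budgets.

Suppose $k>0$. The gain from adding a model can only decrease as other models are added. So for $i\notin P$, the gain $\sum_xw'_xu_i(x;c_i^\circ)$ is at most each of the first $k$ greedy gains, whose sum is $U_P$. Hence $c^\circ_i\in G_i'$. For $k=0$ this membership is immediate.

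**Step 2.** For $t_i\in[0,1]$ we have
$$1-\prod_i(1-rt_i)\ge r\Big(1-\prod_i(1-t_i)\Big).$$
To see this, take independent successes with probabilities $t_i$ and keep each one with probability $r$. If any success occurs, one is kept with probability at least $r$. The point masses at $c_i^\circ$ therefore give $R\ge r(U(\mathbf c^\circ)-U_P)$.

We solve the concave program by the Frank–Wolfe method. If the second derivative of the objective along every feasible segment, parametrized by $[0,1]$, is at most $\Lambda$ in absolute value, then $T$ iterations give error at most $2\Lambda/(T+2)$ (Jaggi, 2013, Theorem 1). Since $g_r(t)\le t/(1-r)$, we have $0\le z_x(\mu)\le\sum_iu_i(x;C)/(1-r)$. Consequently,
$$\sum_xw'_x\big(z_x(\mu)-z_x(\mu')\big)^2\le\frac{N}{(1-r)^2}\sum_i\bar u_i(C)\le\frac{N^2\,\mathrm{OPT}}{(1-r)^2},$$
and the last expression is a valid $\Lambda$. After $O(N^2/((1-r)^2\eta))$ iterations we obtain $\mu$ with

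$$
R(\mu)\ge r\big(U(\mathbf c^\circ)-U_P\big)-\eta\,\mathrm{OPT}. \tag{6}
$$

Each iteration is a fractional multiple-choice knapsack problem, which can be solved by sorting.

**Step 3.** Initially $\Phi=1-U_P-R(\mu)$. When model $i$ is processed, put
$$W_x=w'_x\prod_{j\notin P,\ j\ne i}F_{jx}\le w_x,\qquad \Psi(c)=\sum_xW_x\big(1-u_i(x;c)\big).$$
Let $m_i$ be the mean of $\mu_i$. By linear programming duality,

$$
\min\big\{\mathbb E_\sigma\Psi:\ \sigma\text{ a lottery on }G_i',\ \mathbb E_\sigma c\le m_i\big\}
=\max_{\lambda\ge0}\ \min_{c\in G_i'}\big\{\Psi(c)+\lambda(c-m_i)\big\}.
$$

The program on the left is feasible because $0\in G_i'$. It has two constraints besides nonnegativity, so some optimal solution has at most two atoms.

Apply Lemma 1 with $B=\max G_i'$, and round its minimizer down to the grid. The rounded point lies in $G_i'$, because $G_i'$ is an initial segment of $G_i$. By (5) and $W_x\le w_x$, the right side above is then at most $\sum_xW_xF_{ix}+\eta\,\mathrm{OPT}$. The first term is the current value of $\Phi$. Thus Step 3 increases $\Phi$ by at most $N\eta\,\mathrm{OPT}$ in total. Afterwards, $\Phi$ is the failure probability when the budgets outside $P$ are drawn independently from the $\sigma_i$.

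**Step 4.** Let $\sigma_i$ and $\sigma_j$ be non-degenerate. Keep their atoms fixed, raise the mean of $\sigma_i$ by $\tau$, and lower the mean of $\sigma_j$ by $\tau$. Then $F_{ix}$ is affine and non-increasing in $\tau$, and $F_{jx}$ is affine and non-decreasing. Hence $\Phi$ is concave in $\tau$. At one endpoint of the feasible interval, $\Phi$ is no larger than at $\tau=0$, and one of the two lotteries is degenerate.

After at most $N$ such moves, at most one lottery $\sigma_i$ is non-degenerate. Replacing it by its mean respects the budget. If $k>0$, this increases $\Phi$ by at most $\sum_xw'_xu_i(x;\max G_i')\le U_P/k$. If $k=0$, the functions $1-u_i(x;\cdot)=e^{-\alpha_i(x;\cdot)}$ are convex, so $\Phi$ does not increase.

**Conclusion.** For $k>0$, the bounds above and (6) give

$$
U(\mathbf c)\ge r\,U(\mathbf c^\circ)+\Big(1-r-\frac1k\Big)U_P-(N+1)\eta\,\mathrm{OPT}\ge\Big(r-\frac\varepsilon2\Big)\mathrm{OPT}.
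$$

For $k=0$ the same bound holds without the middle term. There are at most $(N(1+1/\eta))^k$ iterations of the enumeration, and each takes time polynomial in $N$, $|\mathcal X|$, $1/\eta$ and $1/(1-r)$. ∎

### B.3 Proof of Theorem 1(b)

A Label Cover instance consists of a simple biregular bipartite graph $(I,Y,E)$, alphabets $\Sigma_I$ and $\Sigma_Y$, and a map $\pi_{iy}:\Sigma_I\to\Sigma_Y$ for each edge. A labeling satisfies the edge $(i,y)$ if $\pi_{iy}$ sends the label of $i$ to the label of $y$. We use the following standard theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, Section 2).

> For every $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a $\delta$ fraction. The degrees and alphabet sizes can be bounded by constants depending only on $\delta$.

**Lemma 2.** *Let $r\in(0,1)$. Suppose that curves $v_1,\dots,v_J$ and weights $\omega_j>0$ satisfy*
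$$\kappa:=\sup_{s>0}\frac1s\sum_j\omega_jv_j(s)\ <\ \sum_j\omega_jg_r(v_j(1))=:\Gamma.$$
*Then there is a constant $V>0$ such that, for markets using only these curves and the zero curve, it is NP-hard to distinguish $\mathrm{OPT}\ge V$ from $\mathrm{OPT}<rV$.*

*Proof.* Put $q_j=\omega_j/(1-rv_j(1))$. The hypothesis survives scaling and small perturbations of the weights, so we may assume that the $q_j$ are rational and sum to one. Let $V=\sum_jq_jv_j(1)$ and $K=\kappa/\min_j\omega_j$. Then $v_j(s)\le Ks$ for all $j$ and $s$. Choose $\eta\in(0,1)$ and then $\delta>0$ such that

$$
\eta+\frac{\kappa}{1-\eta}<\Gamma,\qquad (1+K)\sqrt\delta\le\eta^2. \tag{7}
$$

**The market.** Take a Label Cover instance with parameter $\delta$, and let $\partial y$ be the set of neighbors of $y\in Y$. There is a model $(i,a)$ for each $i\in I$ and $a\in\Sigma_I$. The budget is $C=|I|$.

A query is a triple $(y,\zeta,j)$. Here $y\in Y$ is uniform, $\zeta$ is a uniformly random map $\Sigma_Y\to\partial y$, and $j$ is drawn independently with probability $q_j$. On this query, model $(i,a)$ has curve $v_j$ if $i\in\partial y$ and $\zeta(\pi_{iy}(a))=i$. Otherwise it has the zero curve. The market has polynomial size, since the number of maps $\zeta$ is constant.

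**Completeness.** Suppose that a labeling $L$ satisfies all edges. Give budget $1$ to each model $(i,L(i))$. On query $(y,\zeta,j)$, the funded model with $i=\zeta(L(y))$ has curve $v_j$. Hence $\mathrm{OPT}\ge V$.

**Soundness.** Suppose that no labeling satisfies more than a $\delta$ fraction of the edges, and fix a feasible allocation. Let $B_i=\sum_ac_{ia}$, so that $\mathbb E_iB_i\le1$. For $\ell\in\Sigma_Y$, define

$$
P_{y\ell j}=\mathbb E_{i\in\partial y}\Big[1-\prod_{a:\,\pi_{iy}(a)=\ell}\big(1-v_j(c_{ia})\big)\Big],
\qquad Z_{yj}=\sum_\ell P_{y\ell j}.
$$

The values $\zeta(\ell)$ are independent, so the failure probability given $(y,j)$ is $\prod_\ell(1-P_{y\ell j})$. By the union bound, biregularity and the definition of $\kappa$,

$$
\mathbb E_y\sum_j\omega_jZ_{yj}\le\mathbb E_i\sum_a\sum_j\omega_jv_j(c_{ia})\le\kappa\,\mathbb E_iB_i\le\kappa. \tag{8}
$$

We next show that all $P_{y\ell j}$ are small for most $y$. For every $j$,
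$$P_{y\ell j}\le M_{y\ell}:=\mathbb E_{i\in\partial y}\min\Big\{1,\ K\sum_{a:\,\pi_{iy}(a)=\ell}c_{ia}\Big\}.$$
Let $T=\delta^{-1/2}$. Label each $y$ by a maximizer $\ell(y)$ of $M_{y\ell}$. Label each $i$ with $B_i\le T$ at random, so that label $a$ has probability at least $c_{ia}/T$. Label the other vertices of $I$ arbitrarily; they form at most a $1/T$ fraction of $I$. The expected fraction of satisfied edges is at most $\delta$, so
$$\mathbb E_{(i,y)\in E}\Big[\mathbf 1\{B_i\le T\}\sum_{a:\,\pi_{iy}(a)=\ell(y)}c_{ia}\Big]\le T\delta.$$
It follows from (7) that
$$\mathbb E_y\max_\ell M_{y\ell}\le \frac1T+KT\delta\le\eta^2.$$
By Markov's inequality, all but an $\eta$ fraction of the vertices $y$ have $P_{y\ell j}\le\eta$ for all $\ell$ and $j$. For these $y$, we have $\prod_\ell(1-P_{y\ell j})\ge e^{-Z_{yj}/(1-\eta)}$.

The tangent to the concave function $1-e^{-z}$ at $z=g_r(t)$ gives
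$$1-e^{-z}\le rt+(1-rt)\big(z-g_r(t)\big).$$
Apply this with $t=v_j(1)$, and use $q_j(1-rv_j(1))=\omega_j$. Together with (8) and (7), this yields

$$
U(\mathbf c)\le\eta+\mathbb E_y\sum_jq_j\big(1-e^{-Z_{yj}/(1-\eta)}\big)
\le rV+\Big(\eta+\frac\kappa{1-\eta}-\Gamma\Big).
$$

The last term is a negative constant, so $\mathrm{OPT}<rV$. ∎

Now let $\mathcal A$ be closed and $\rho(\mathcal A)<r<1$. Then (2) fails for some windows $v_j$ and positive weights. These windows and the zero curve belong to $\mathcal A$. Windows are constant on $[1,\infty)$, so the supremum over $s>0$ equals the supremum over $s\in(0,1]$. Lemma 2 applies, which proves Theorem 1(b). ∎

### B.4 Proof of Theorem 2

We prove the equivalence. The statement about approximation schemes then follows from Theorem 1.

Suppose that Assumption 1 holds. A window $v$ with $A=-\log(1-v(1))$ satisfies $v(s)\ge1-e^{-sA}$ on $[0,1]$. Hence $\liminf_{s\to0}v(s)/s\ge A\ge g_r(v(1))$, and every $r<1$ is admissible.

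Conversely, suppose that $u\in\mathcal A$ violates Assumption 1. It suffices to find a window $v$ with

$$
\sup_{0<s\le1}\frac{v(s)}s<-\log\big(1-v(1)\big), \tag{9}
$$

since (2) then fails for all $r$ close to $1$.

*Case 1: $u(b)=1$ for some $b$.* By right-continuity, $u<1$ near zero. A monotone function is differentiable almost everywhere, so $u$ is differentiable at some $a$ with $u(a)<1$. For $v=u^{[a,b]}$, the left side of (9) is finite and the right side is infinite.

*Case 2: $\alpha$ is finite and not concave.* There are $a_0<y<b_0$ such that $\alpha(y)$ lies strictly below the chord of $\alpha$ over $[a_0,b_0]$. For small $\xi>0$, the same holds for the upper semicontinuous function $\chi(c)=\alpha(c)-\xi c^2$.

Among distributions on $[a_0,b_0]$ with mean $y$ and at most two atoms, choose one that maximizes the expectation of $\chi$. A maximizer exists by compactness and upper semicontinuity. It is not the point mass at $y$, so it has atoms $a<y<b$. On $[a,b]$, the function $\chi$ lies on or below its chord, because otherwise we could improve the distribution by moving an atom.

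Put $v=u^{[a,b]}$, $A=\alpha(b)-\alpha(a)$ and $\xi'=\xi(b-a)^2$. Adding $\xi c^2$ back to $\chi$ gives
$$0\le-\log(1-v(s))\le sA-\xi's(1-s)\qquad(0\le s\le1).$$
In particular, $A>0$. For $s\le1/2$ we get $v(s)/s\le A-\xi'/2$. For $s\ge1/2$ we get $v(s)/s\le(1-e^{-sA})/s\le2(1-e^{-A/2})$. Both bounds are less than $A$, which proves (9). ∎

### B.5 Proof of Theorem 3

**(a)** The class is closed because $u^{[a,b]}(1)\le u(b)\le p$. Let $r=h(p)$. For $t\le p$ we have $rt\le1-e^{-t}$, that is, $g_r(t)\le t$. So (2) holds with $s=1$. For the single curve $p\,\mathbf 1\{s\ge1\}$, inequality (2) reads $p\ge g_r(p)$, and this fails for $r>h(p)$.

**(b)** Assumption 2 is preserved by shifting and rescaling the argument. It is also preserved by capping, since a cap only increases the share of an interval's gain obtained in its initial part. So the class is closed. Put $p=1-e^{-A}=\gamma A$ and $r=h(p)$.

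*Upper bound.* Consider $v(s)=p\min\{s,1\}$, whose log-failure reduction $\alpha$ is convex on $[0,1]$. For $0\le a<b\le1$, put $p'=p(b-a)/(1-pa)\le p$. Convexity gives
$$\alpha(a+s(b-a))-\alpha(a)\ge s(b-a)\alpha'(a)=sp'.$$
The ratio $-\log(1-t)/t$ is increasing and equals $1/\gamma$ at $t=p$. Therefore
$$\alpha(b)-\alpha(a)=-\log(1-p')\le p'/\gamma.$$
So $v$ satisfies Assumption 2 on $[0,1]$, and hence everywhere by the remark on capping. For this curve and a candidate ratio $r'$, inequality (2) reads $p\ge g_{r'}(p)$. This forces $r'\le h(p)$.

*Lower bound.* Every window satisfies $\liminf_{s\to0}v(s)/s\ge-\gamma\log(1-v(1))$. The supremum in (2) is at least any convex combination of the value at $s=1$ and the lower limit as $s\to0$. It therefore suffices to find $\theta\in(0,1)$ such that
$$\Delta(t):=\theta t-(1-\theta)\gamma\log(1-t)+\log(1-rt)\ge0\qquad(0\le t<1).$$
For every $\theta$ we have $\Delta(0)=\Delta(p)=0$, because $-\gamma\log(1-p)=p$ and $1-rp=e^{-p}$. Moreover,
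$$\Delta'(t)=\theta+\frac{(1-\theta)\gamma}{1-t}-\frac r{1-rt},$$
and $0<p<A$ implies
$$1<\frac r{1-rp}=\frac{e^p-1}p<\frac{e^A-1}A=\frac\gamma{1-p}.$$
So some $\theta\in(0,1)$ gives $\Delta'(p)=0$. By Rolle's theorem, $\Delta'$ has another zero $t_0\in(0,p)$.

The function $(1-t)(1-rt)\Delta'(t)$ is a quadratic polynomial with leading coefficient $\theta r>0$. Hence $\Delta$ increases on $[0,t_0]$, decreases on $[t_0,p]$, and increases on $[p,1)$. Since $\Delta(0)=\Delta(p)=0$, it is nonnegative. ∎

### B.6 Proof of Theorem 4

Let $\ell_p=-\log(1-p)$. For integers $n\ge1$ and $0\le\ell\le\ell_p$, the curve
$$\phi_{n,\ell}(s)=1-e^{-\ell\lfloor ns\rfloor}$$
belongs to $\mathcal R_p$.

**Reduction to the curves $\phi_{n,\ell}$.** Consider a nonzero window $v$ of a curve in $\mathcal R_p$. Its log-failure reduction has $n\ge1$ jumps of a common height $\ell$, at points $s_j=s_1+(j-1)d$ with $0<s_1\le d$ and $s_n\le1$. The ratio $s_j/j$ is non-decreasing in $j$, so $s_j\le j/n$. Thus $v\ge\phi_{n,\ell}$ on $[0,1]$, with equality at $1$. Each $\phi_{n,\ell}$ also agrees on $[0,1]$ with its own window. Hence $r$ is admissible for $\mathcal R_p$ exactly when (2) holds for all finite lists of curves $\phi_{n,\ell}$.

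**Hardness.** For $s\ge1$ we have $\phi_{n,\ell}(s)\le1-e^{-n\ell s}\le s\,\phi_{n,\ell}(1)$. So a violation of (2) by these curves persists when the supremum ranges over all $s>0$. Lemma 2 then gives Theorem 1(b) for $\mathcal R_p$. Theorem 1(a) holds for every class.

**Upper bound.** If $r^*<r<1$, choose $A>0$ with $D_r(A)<0$. Apply Example 1 with $v_1=\phi_{n,A/n}$ and $v_2=\phi_{1,\ell_p}$, where $n\ge A/\ell_p$. It shows that $r$ is not admissible.

**The limit.** The function $D_r(A)$ is continuous and non-increasing in $r$, so $D_{r^*}\ge0$. Fix $0<r<r^*$. We find $\sigma\in(0,1)$ such that, for all small $p$, every curve $\phi_{n,\ell}$ with $\ell\le\ell_p$ satisfies

$$
r^*t+(1-r^*)\frac{\phi_{n,\ell}(\sigma)}\sigma\ge g_r(t),\qquad\text{where } A=n\ell,\quad t=1-e^{-A}. \tag{10}
$$

Averaging the choices $s=1$ and $s=\sigma$ in (2) then shows that $r$ is admissible.

Since $g_r(t)/t\to r$ as $t\to0$, there is $A_0>0$ such that $r^*t\ge g_r(t)$ for $A\le A_0$. This proves (10) in that range.

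Choose $A_1>A_0$ with $(1-r^*)(A_1-1)\ge g_r(1)$. Choose $\xi\in(0,1)$ such that $g_{r^*}(t)-g_r(t)\ge\xi$ for all $A\in[A_0,A_1]$. We have $\phi_{n,\ell}(\sigma)\ge1-e^{\ell_p-\sigma A}$. By taking first $\sigma$ and then $p$ small enough, we ensure that
$$\frac{1-e^{\ell_p-\sigma A}}{\sigma}\ge A-\xi\qquad\text{for all }A\in[A_0,A_1].$$
For these $A$, the inequality $D_{r^*}(A)\ge0$ shows that the left side of (10) is at least $g_{r^*}(t)-\xi\ge g_r(t)$. For $A>A_1$, monotonicity in $A$ shows that it is at least $(1-r^*)(A_1-1)\ge g_r(1)\ge g_r(t)$. This proves (10), and hence $\rho(\mathcal R_p)\to r^*$. ∎
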